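# Particle Forecasting without Filter Stability: the Optimal Population Size up to a Logarithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many particles are needed to follow a hidden Markov model over an unlimited horizon when neither the signal nor the filter is assumed to forget its past. The data are generated by the model. We assume that the transition laws are dominated, up to a constant, by $\Lambda$ laws that can be simulated. We also assume that, starting from any of these or from the initial law, the conditional Rényi information of order $1+\alpha$ between the state and the future observations is at most $\log\kappa$, where $0<\alpha\le1$. We construct a system of competing particle filters with $O(\kappa\Lambda^{1/(1+\alpha)}(\log\Lambda)^{1/\alpha})$ particles. Its time-averaged forecast error stays below any prescribed level, uniformly over all horizons beyond a logarithmic one. It also approximates the filter, in time average, on observable test functions. Conversely, any algorithm that accesses the dynamics only by simulation needs, in the worst case, a constant times $\kappa\min(T^{1/\alpha},\Lambda^{1/(1+\alpha)})$ draws per observation over a horizon $T$. For $\alpha=1$ the long-run cost is thus the square root of $\Lambda$, up to a logarithm.

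KEYWORDS: nonlinear filtering, interacting particle systems, genetic algorithms, uniform convergence, Rényi information, simulation complexity

AMS SUBJECT CLASSIFICATION: 60G35, 62M20, 65C05, 65C35, 68Q17, 93E11

## 1. Introduction

Let $(X_n)_{n\ge1}$ be a Markov chain on a standard Borel space $S$, with initial law $\nu$ and transitions $K_n$. Given the chain, the observations $Y_n$ are independent, with densities $g_n(\cdot\mid X_n)$ relative to a fixed $\sigma$-finite measure $dy$. These densities may vanish. The additive model $Y_n=h(X_n)+V_n$ is a special case.

Del Moral [6] proved that the mutation–selection particle system converges to the optimal filter on each finite horizon. His proof rests on the ratio $U^N$ between the particle likelihood and the true likelihood. This ratio is unbiased for fixed data, and it is a martingale when the data are random. He also pointed to Cerf's theorem [3], by which a genetic algorithm with a fixed fitness function succeeds once its population exceeds a critical size. In filtering the fitness changes with every observation. The corresponding question is how large the population must be in order to succeed for ever.

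The answers known to us depend on forgetting. Del Moral and Guionnet [8] obtained time-uniform bounds for strongly mixing signals. Weaker conditions, including drift conditions on noncompact spaces, appear in [9, 17, 18], and recent bounds for Feynman–Kac models are given in [7]. Van Handel [15] proved uniform convergence in time average for ergodic signals with nondegenerate observations, under a tightness condition. A second line of work [1, 4, 11] obtains bounds in which the population grows polynomially with the horizon. Lower bounds for particle methods in related problems are given in [10, 11].

This paper determines the population size, up to a logarithmic factor, for classes of models defined without ergodicity or filter stability. Two parameters matter. The first, $\Lambda$, counts the places where the signal must be sought once it has been lost. The second, $\kappa$, measures the uncertainty that remains while it is being followed, through a moment of order $\alpha\le1$. Under hypotheses (C) and (I) of Section 2, and for a fixed small time-averaged forecast error, the worst-case number of simulations per observation over a horizon $T$ is of order

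$$
\kappa\,\min\big(T^{1/\alpha},\ \Lambda^{1/(1+\alpha)}\big), \tag{1.1}
$$

up to a factor $(\log\Lambda)^{1/\alpha}$.

The first term is attained by the algorithm of [6], which is therefore optimal in order on short horizons. The second is attained by a new scheme, and it comes from a balance of two rates. A filter with $N$ particles loses the signal at a rate of at most about $(\kappa/N)^\alpha$. A search that also uses $N$ particles recovers it at a rate of about $N/(\kappa\Lambda)$, whenever recovery would improve the forecasts. The lower bound holds for algorithms with unlimited memory and computation, including those that revisit the past.

Several ingredients are borrowed. Injecting fresh particles to recover a lost signal is common in robot localization [14]. Keeping an incumbent until a sampled challenger clearly beats it is a device from learning with limited memory [2, 13]. Mixing in newly started predictors is in the spirit of [12]. Lemma 4.1 is a stopped form of the second moment computation of [6, 4], with a truncation of the kind used in [5]. The contribution claimed here is the law (1.1), that is, Theorems 5.1 and 6.1, together with the consequence for the filter in Theorem 5.2.

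Section 2 fixes the hypotheses and Section 3 describes the algorithm. Section 4 contains two martingale estimates. The convergence theorems are proved in Section 5 and the lower bounds in Section 6.

## 2. The filtering and forecasting problems

### 2.1. General notation

We write $\mathsf P_{s,\mu}$ for the law of the model started at time $s$ with $X_s\sim\mu$, and $\mathsf P=\mathsf P_{1,\nu}$. For a given start $(s,\mu)$ we use the following objects.

- $Z_n$ is the density of $(Y_s,\dots,Y_n)$ at the observed values, and $Z_{s-1}=1$.
- $\eta_p$ and $\pi_p$ are the laws of $X_p$ given the observations up to time $p-1$ and up to time $p$.
- $q_p(y)=\eta_p(g_p(y\mid\cdot))$ is the optimal forecast.
- $\beta_{p,n}(x)$ is the density of $(Y_p,\dots,Y_n)$ given $X_p=x$, at the observed values.

Put

$$
G_{p,n}(x)=\beta_{p,n}(x)\,Z_{p-1}/Z_n .
$$

This is the function denoted $g_{n/p-1}$ in [6]. By Bayes' formula, the law of $X_p$ given the observations up to time $n$ is $G_{p,n}\eta_p$.

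A *simulation-based forecaster* knows $S$ and the functions $g_n$. At any moment it may request an independent draw from $\nu$, from $K_n(x,\cdot)$ for any $n$ and $x$, or from any of the laws $\nu_{n,i}$ introduced below. It has no other access to the dynamics. Before seeing $Y_n$ it announces a probability density $\hat q_n$. Its cost is the number of draws, and its error is the squared Hellinger distance

$$
H_n^2=1-\int\sqrt{q_n\hat q_n}\,dy\in[0,1],
$$

where $q_n$ is the optimal forecast under $\mathsf P$. Expectations include the randomness of the algorithm.

### 2.2. Hypotheses

Fix $\varepsilon\in(0,1)$, $\alpha\in(0,1]$, real numbers $c,\kappa\ge1$ and an integer $\Lambda\ge1$.

**(C) Covering.** For each $n\ge2$ there are laws $\nu_{n,1},\dots,\nu_{n,\Lambda}$ on $S$ and a measurable map $i_n:S\to\{0,\dots,\Lambda\}$ such that

$$
K_n(x,\cdot)\le c\,\nu_{n,i_n(x)}\ \text{ whenever } i_n(x)\ne0,\qquad \mathsf P\{i_n(X_{n-1})=0\}\le\varepsilon .
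$$

**(I) Information.** For $(s,\mu)=(1,\nu)$ and for every $(s,\mu)=(s,\nu_{s,i})$,

$$
\mathsf E_{s,\mu}\big[G_{p,n}(X_p)^\alpha\big]\le\kappa^\alpha\qquad(s\le p\le n).
$$

Hypothesis (I) says that the Rényi information of order $1+\alpha$ between $X_p$ and the future observations, given the past ones, is at most $\log\kappa$. It limits how much remains to be learned about the state, but not how long this takes. The algorithm does not use the maps $i_n$.

**Example 2.1.**

1. Suppose that $K_n(x,\cdot)\le a\lambda_n$ and $g_n(y\mid x)\le a'\bar g_n(y)$, for probability measures $\lambda_n$ and densities $\bar g_n$. Then (C) holds with $\Lambda=1$ and $c=a$. Moreover $\beta_{p,n}(x)$ is at most $aa'$ times a probability density in $(y_p,\dots,y_n)$ that does not depend on $x$. Hence (I) holds with $\alpha=1$ and $\kappa=aa'$. No lower bound on $K_n$ or $g_n$ is needed, and the chain may be reducible or periodic.

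2. If $S$ has $\Lambda$ points, (C) holds with $c=1$ and $\nu_{n,i}=K_n(i,\cdot)$. On any finite space $G_{p,n}(x)\le1/\eta_p(x)$, so
$$
\mathsf E_{s,\mu}\big[G_{p,n}(X_p)^\alpha\big]\le \mathsf E_{s,\mu}\sum_{x:\,\eta_p(x)>0}\eta_p(x)^{1-\alpha}. \t{}\tag{2.1}
$$
Thus (I) holds with $\alpha=1$ if, from each of the starts, at most $\kappa$ states are compatible with the past data. An example is a vehicle with known departure point that moves among at most $\kappa$ neighbouring sites, with a sensor that distinguishes the neighbours of a site but not distant sites.

3. Let $X_n=aX_{n-1}+W_n$ and $Y_n=X_n+V_n$, where $|a|<1$ and $X_1,W_n,V_n$ are independent standard Gaussians. Gaussian laws with integer means and variance $2$ give (C) with $c=2$ and $\Lambda=O\big(\sqrt{\log(2/\varepsilon)/(1-a^2)}\big)$. Here $\mathsf E_{s,\mu}G_{p,n}(X_p)$ is the ratio of the prediction variance to the smoothing variance. The former is at most $2$, and the future adds at most $1+a^2$ to the precision. So (I) holds with $\alpha=1$ and $\kappa=5$, whatever the value of $a$.

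## 3. Interacting particle systems

### 3.1. Trackers

A *tracker* started from $(s,\mu)$ is the particle system of [6], with deterministic population sizes $N(p)$. At time $p$ it draws $N(p)$ independent particles from a law $\mu_p$, beginning with $\mu_s=\mu$. Let $\hat\eta_p$ be their empirical measure. The tracker announces

$$
\hat q_p(y)=\hat\eta_p(g_p(y\mid\cdot)).
$$

It then forms $\hat\pi_p$ by weighting its particles in proportion to $g_p(Y_p\mid\cdot)$, and sets $\mu_{p+1}=\hat\pi_pK_{p+1}$. If all the weights vanish, equal weights are used.

Let $\hat Z_p=\prod_{t=s}^p\hat q_t(Y_t)$. For $f\ge0$,

$$
\hat Z_p\,\mu_{p+1}(f)=\hat Z_{p-1}\,\hat\eta_p\big(g_p(Y_p\mid\cdot)\,K_{p+1}f\big). \tag{3.1}
$$

Induction gives the unbiasedness property of [6]. For fixed data,

$$
\mathsf E\big[\hat Z_{p-1}\hat\eta_p(f)\big]=\mathsf E\big[\hat Z_{p-1}\mu_p(f)\big]=Z_{p-1}\eta_p(f), \tag{3.2}
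$$

where the right side is zero if $Z_{p-1}=0$. In particular $\mathsf E\hat Z_p=Z_p$ for fixed data.

### 3.2. Description of the algorithm

Define, in this order,

$$
\begin{gathered}
m=\lceil\Lambda^{\alpha/(1+\alpha)}\rceil,\qquad M=\lceil\Lambda/m\rceil,\qquad R=\lceil m/\varepsilon\rceil,\\
D=3c(R+1)(\Lambda+1)/\varepsilon,\qquad \ell=\big\lceil\varepsilon^{-1}\log\big(3(M+1)D\big)\big\rceil,\\
N_0=\big\lceil\kappa(24c\ell/\varepsilon)^{1/\alpha}\big\rceil,\qquad N_1=\big\lceil\kappa(24cR\ell/\varepsilon)^{1/\alpha}\big\rceil .
\end{gathered} \tag{3.3}
$$

Divide $\{1,\dots,\Lambda\}$ into $M$ nonempty groups of at most $m$ elements. Divide time into blocks, block $b$ being $\{t_b+1,\dots,t_b+\ell\}$ with $t_b=(b-1)\ell$.

For $b\ge2$ and $1\le i\le\Lambda$, let tracker $(b,i)$ start from $(t_b+1,\nu_{t_b+1,i})$. Let the *initial tracker* start from $(1,\nu)$. Every tracker has $N_0$ particles during its first block and $N_1$ afterwards. All of them are defined on one probability space, with independent random numbers, but only a few are actually simulated. The *score* of a tracker in a block is the product of its values $\hat q_t(Y_t)$ over that block.

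The algorithm keeps one tracker, the *incumbent*. In the first block it runs the initial tracker alone, as incumbent. In each block $b\ge2$ it proceeds as follows.

**Exploration.** Pick one index $i$ uniformly from each group, independently of everything else. Run the $M$ corresponding trackers $(b,i)$, called *scouts*, alongside the incumbent.

**Estimation.** Weight each running tracker in proportion to the product of its values $\hat q_t(Y_t)$ since the beginning of the block, using equal weights if all these products vanish. Announce the weighted mixture of the forecasts. After each observation, update the weights and output the weighted mixture of the filter estimates.

**Replacement.** At the end of the block, take a scout with the largest score. It becomes the incumbent if its score is strictly greater than $D$ times the incumbent's. Discard all other trackers.

In Section 5, $\hat q_n$ and $\hat\pi_n$ denote these mixtures. The product of $\hat q_n(Y_n)$ over a block telescopes to the average score of the running trackers. At most $MN_0+N_1$ particles are alive at any time.

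## 4. Martingale estimates

The first lemma bounds the rate at which a tracker loses the signal. It uses both properties of the likelihood ratio found in [6].

**Lemma 4.1.** *Consider a tracker started from $(s,\mu)$, where $(s,\mu)$ satisfies the bound in* (I). *Put $U_p=\hat Z_p/Z_p$. Then*

$$
\mathsf P_{s,\mu}\Big\{\max_{s\le p\le n}|U_p-1|\ge\tfrac12\Big\}\le24\sum_{p=s}^n\Big(\frac{\kappa}{N(p)}\Big)^\alpha .
$$

*Proof.* Take $s=1$ and write $G_p=G_{p,n}$. Set $W_0=U_0=1$ and $W_p=U_{p-1}\hat\eta_p(G_p)$. By (3.1),

$$
W_p-W_{p-1}=U_{p-1}(\hat\eta_p-\mu_p)(G_p).
$$

Hence, conditionally on all the data $Y$, the process $W$ is a martingale with respect to the successive generations of particles.

Let $\mathcal F_p$ be generated by the observations and the particles up to time $p$. Given $\mathcal F_p$, the remaining observations have density $Z_n/Z_p$. Integrating them out gives $\mathsf E[W_p\mid\mathcal F_p]\le U_p$, the only possible loss coming from the set where $Z_n=0$. Both sides have mean one by (3.2), so they are equal.

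Let $\tau$ be the first $p$ with $|U_p-1|\ge\frac12$, or $n$ if there is none. It is an $(\mathcal F_p)$-stopping time, so

$$
\mathsf E[W_\tau\mid\mathcal F_\tau]=U_\tau. \tag{4.1}
$$

Write $G_p=G_p'+G_p''$ with $G_p'=G_p1_{\{G_p\le N(p)\}}$. Correspondingly $W_\tau-1=S'+S''$, where

$$
S'=\sum_{p=1}^n1_{\{\tau\ge p\}}U_{p-1}(\hat\eta_p-\mu_p)(G_p')
$$

and $S''$ is defined in the same way from $G_p''$. The event $\{\tau\ge p\}$ is determined by the data and the generations before $p$, and on it $U_{p-1}\le\frac32$. Orthogonality of martingale increments and (3.2) give

$$
\mathsf E[S'^2\mid Y]\le\sum_p\frac{3}{2N(p)}\,\mathsf E\big[U_{p-1}\mu_p(G_p'^2)\mid Y\big]=\sum_p\frac{3\,\eta_p(G_p'^2)}{2N(p)} .
$$

The triangle inequality and (3.2) give $\mathsf E[|S''|\mid Y]\le2\sum_p\eta_p(G_p'')$.

By (4.1), if $|U_\tau-1|\ge\frac12$, then one of $\mathsf E[S'\mid\mathcal F_\tau]$ and $\mathsf E[S''\mid\mathcal F_\tau]$ has modulus at least $\frac14$. The probability of this is at most

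$$
16\,\mathsf ES'^2+4\,\mathsf E|S''|\le24\sum_p\mathsf E\,\eta_p\big(G_p\min(1,G_p/N(p))\big)=24\sum_p\mathsf E\min\big(1,G_p(X_p)/N(p)\big).
$$

It remains to use $\min(1,x)\le x^\alpha$ and (I). □

The second lemma converts likelihoods into forecast errors by the usual Hellinger supermartingale.

**Lemma 4.2.** *For any forecaster, any finite interval $I$ of times and any $\rho\ge1$,*

$$
\sum_{n\in I}\mathsf EH_n^2\le1+\tfrac12\log\rho+|I|\;\mathsf P\Big\{\prod_{n\in I}\frac{\hat q_n(Y_n)}{q_n(Y_n)}<\frac1\rho\Big\}.
$$

*Proof.* Given the past observations and the draws of the algorithm, $Y_n$ has density $q_n$. Since $(1-x)e^x\le1$, the variable

$$
\Xi=\prod_{n\in I}e^{H_n^2}\sqrt{\hat q_n(Y_n)/q_n(Y_n)}
$$

has mean at most one. Outside the event in the statement, $\sum_IH_n^2\le\log\Xi+\frac12\log\rho\le\Xi+\frac12\log\rho$. On that event the sum is at most $|I|$. □

Taking $\rho=2$ and applying Lemma 4.1 gives the finite-horizon bound.

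**Corollary 4.1.** *Under* (I), *a single tracker started from $(1,\nu)$ with $\lceil\kappa(24T/\varepsilon)^{1/\alpha}\rceil$ particles satisfies $T^{-1}\sum_{n\le T}\mathsf EH_n^2\le\varepsilon+2/T$.*

## 5. Convergence theorems

Throughout this section (C) and (I) hold, and the algorithm is that of Section 3.2.

### 5.1. Loss and recovery of the signal

Let $\mathcal L_b^*$ be the product of $q_n(Y_n)$ over block $b$, that is, the score of the optimal filter. It is almost surely positive.

For $b\ge2$ put $\iota_b=i_{t_b+1}(X_{t_b})$. If $\iota_b\ne0$, call tracker $(b,\iota_b)$ the *reference tracker* of block $b$. The reference tracker of block $1$ is the initial tracker. The algorithm does not know which tracker this is.

Let $E_b$ be the event that block $b$ has a reference tracker and that, in each block $b'\in\{b,\dots,b+R\}$, its score $\mathcal L$ satisfies:

- $\mathcal L_{b'}^*\le D\mathcal L$;
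- each of the trackers $(b',i)$, $1\le i\le\Lambda$, has score at most $D\mathcal L$ in block $b'$.

The second condition is void for $b'=1$. It concerns all $\Lambda$ trackers, whether picked or not. Therefore $E_b$ does not depend on any of the picks.

**Lemma 5.1.** *We have $\mathsf P(E_1^c)\le3\varepsilon$, and $\mathsf P(E_b^c)\le4\varepsilon$ for $b\ge2$.*

*Proof.* Let $b\ge2$. Condition on the signal and the observations up to time $t_b$, and suppose that $\iota_b=i\ne0$. By (C), the conditional law of the future is at most $c\,\mathsf P'$, where $\mathsf P'=\mathsf P_{t_b+1,\nu_{t_b+1,i}}$. We estimate probabilities under $\mathsf P'$ with the past held fixed.

Apply Lemma 4.1 to the reference tracker over the blocks $b,\dots,b+R$. Its ratio $U$ stays in $(\frac12,\frac32)$, except on an event of probability at most

$$
24\ell(\kappa/N_0)^\alpha+24R\ell(\kappa/N_1)^\alpha\le2\varepsilon/c .
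$$

Let $p_{b'}$ be the $\mathsf P'$-density of the observations in block $b'$ given the earlier ones, at the observed values. The score of the reference tracker in that block is $p_{b'}$ times a quotient of two values of $U$. Outside the exceptional event it is thus at least $p_{b'}/3$.

As a function of the observations in block $b'$, the score $\mathcal L_{b'}^*$ integrates to at most one. (Set it to zero after data of zero $\mathsf P$-density.) By (3.2), the same is true of the mean score of each tracker $(b',j)$. Each of these scores, divided by $p_{b'}$, therefore has $\mathsf P'$-mean at most one. By Markov's inequality, all of them are at most $Dp_{b'}/3$, except on an event of probability at most

$$
3(R+1)(\Lambda+1)/D=\varepsilon/c .
$$

Hence $\mathsf P'(E_b^c)\le3\varepsilon/c$. Multiply by $c$ and add $\mathsf P\{\iota_b=0\}\le\varepsilon$. For $b=1$ the same argument applies with $\mathsf P'=\mathsf P$. □

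Let $F_b$ be the event that the incumbent, and every scout picked from a group not containing $\iota_b$, has score less than $\mathcal L_b^*/D^2$ in block $b$. If $\iota_b=0$ this concerns all the scouts. If $b=1$ it concerns only the incumbent.

**Proposition 5.1.** *For every $J\ge1$, $\ \sum_{b\le J}\mathsf P(F_b)\le8\varepsilon J$.*

*Proof.* On $E_1$ the initial tracker is not replaced during the blocks $1,\dots,R+1$, and none of $F_1,\dots,F_{R+1}$ occurs. In particular $\mathsf P(F_1)\le3\varepsilon$.

For $b\ge2$ let $I_b$ be the indicator of

$$
F_b\cap E_b\cap E_1\cap\{\iota_b\text{ is picked in block }b\}.
$$

Suppose $I_b=1$. The reference tracker is then running and has score at least $\mathcal L_b^*/D$. Every other running tracker has score less than $\mathcal L_b^*/D^2$. So the reference tracker becomes the incumbent. By the definition of $E_b$ it is not replaced during the next $R$ blocks, and none of $F_{b+1},\dots,F_{b+R}$ occurs.

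The indices with $I_b=1$ therefore all exceed $R+1$, and any two differ by more than $R$. This gives the pathwise bound

$$
\sum_{b=2}^JI_b\le J/R. \tag{5.1}
$$

Now condition on the signal and the observations, which fixes the group containing $\iota_b$. The pick from this group in block $b$ is independent of the random numbers of the trackers and of all other picks. These determine $F_b\cap E_b\cap E_1$. The group has at most $m$ elements, so Lemma 5.1 yields

$$
\mathsf EI_b\ge\frac1m\,\mathsf P(F_b\cap E_b\cap E_1)\ge\frac{\mathsf P(F_b)-7\varepsilon}{m}.
$$

Sum over $b$, and use (5.1) together with $m/R\le\varepsilon$. □

The argument does not assert that the incumbent is usually near the signal. A wrong tracker may forecast well for a very long time, and it is then kept. The reference tracker has to win only in blocks where the other running trackers forecast badly. This is why no identifiability or stability is required.

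### 5.2. Uniform estimates

**Theorem 5.1.** *Assume* (C) *and* (I). *At each time the algorithm of Section 3.2 uses at most*

$$
C_\alpha\,\kappa\,\Lambda^{1/(1+\alpha)}\Big(\frac{c}{\varepsilon^{3}}\log\frac{2c\Lambda}{\varepsilon}\Big)^{1/\alpha} \tag{5.2}
$$

*particles, where $C_\alpha$ depends only on $\alpha$. With $\ell=O(\varepsilon^{-1}\log(2c\Lambda/\varepsilon))$ as in* (3.3),

$$
\sup_{T\ge\ell}\ \frac1T\sum_{n=1}^T\mathsf EH_n^2\le18\varepsilon .
$$

*Proof.* We have $M\le2\Lambda^{1/(1+\alpha)}$ and $R\le3\Lambda^{\alpha/(1+\alpha)}/\varepsilon$. Substituting these in (3.3) gives the bound on $\ell$ and shows that $MN_0+N_1$ is at most (5.2).

Outside $F_b$, some running tracker has score at least $\mathcal L_b^*/D^2$. The product of $\hat q_n(Y_n)$ over block $b$ is then at least $\mathcal L_b^*/((M+1)D^2)$. Apply Lemma 4.2 to each block with $\rho=(M+1)D^2$. The choice of $\ell$ ensures $1+\frac12\log\rho\le\varepsilon\ell$. By Proposition 5.1,

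$$
\sum_{n\le J\ell}\mathsf EH_n^2\le9\varepsilon J\ell. \tag{5.3}
$$

Take $J=\lceil T/\ell\rceil$, so that $J\ell\le2T$. □

Unbiasedness turns this statement about forecasts into one about the filter.

**Theorem 5.2.** *Assume* (C) *and* (I). *Let $k\ge1$ and*

$$
f_n(x)=\mathsf E\big[\psi_n(Y_{n+1},\dots,Y_{n+k})\mid X_n=x\big],
$$

*where the $\psi_n$ are measurable with values in $[0,1]$. Then*

$$
\sup_{T\ge\ell}\ \frac1T\sum_{n=1}^T\mathsf E\big|\hat\pi_n(f_n)-\pi_n(f_n)\big|\le27k\sqrt\varepsilon .
$$

*Proof.* Suppose that $n$ and $n+k$ lie in the same block $b$. Condition on the observations and the history of the algorithm up to time $n$. Suppose also that the products defining the mixture weights have not all vanished by time $n$. This is so outside $F_b$.

Consider a second continuation of the algorithm, in which each $Y_t$ with $n<t\le n+k$ is drawn from $\hat q_t$ instead of $q_t$. The density of these $k$ observations is the mean of $\prod_t\hat q_t(y_t)$ over the new particles. This product is the mixture of the corresponding products of the running trackers, with their weights at time $n$. By (3.2), its mean is the density of the next $k$ observations of the model with $X_n\sim\hat\pi_n$.

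So $\psi_n$ has mean $\hat\pi_n(f_n)$ in the second continuation, and mean $\pi_n(f_n)$ in the true one. Couple the two step by step, using the same particles until the observations first differ. Total variation distance is at most $\sqrt2$ times Hellinger distance. The two means thus differ by at most the conditional expectation of $\sqrt2\sum_{t=n+1}^{n+k}H_t$.

At most $k$ times in each block were excluded by the requirement on $n+k$. With $J=\lceil T/\ell\rceil$, the total expected error is therefore at most

$$
kJ+\ell\sum_{b\le J}\mathsf P(F_b)+k\sqrt2\sum_{t\le J\ell}\mathsf EH_t\le J\ell\big(k\varepsilon+8\varepsilon+3k\sqrt{2\varepsilon}\big).
$$

Here we used $1/\ell\le\varepsilon$, Proposition 5.1, (5.3) and the Cauchy–Schwarz inequality. Finally $J\ell\le2T$. □

**Remark 5.1.** The estimate extends to linear combinations of such functions and, by uniform approximation, to their closed span. For a time-homogeneous model on a compact space, this span contains all continuous functions when the model is observable in a sense close to that of [16]. Proposition 6.1 shows that some restriction on the test functions is unavoidable.

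## 6. Lower bounds

### 6.1. The population size cannot be reduced

**Theorem 6.1.** *Let $0<\alpha\le1$, $\kappa\ge4^{1/\alpha}$, $\Lambda\ge1+2^{1+1/\alpha}$ and $T\ge2$. There exist a finite state space and a likelihood $g$ with the following property. Suppose a simulation-based forecaster makes at most $NT$ draws in all, where*

$$
N\le c_\alpha\,\kappa\min\big(T^{1/\alpha},\Lambda^{1/(1+\alpha)}\big),\qquad c_\alpha=16^{-1/\alpha}/25600 .
$$

*Then there is a model satisfying* (I), *and* (C) *with $c=1$ and $i_n\ne0$ everywhere, for which*

$$
\frac1T\sum_{n=1}^T\mathsf EH_n^2\ge\frac1{128}.
$$

*Proof.* In the model below the signal occasionally jumps to a hidden key, which then determines the observations. To use the key, a forecaster must either simulate the right jump or search through the keys.

*Step 1: the models.* Put

$$
r=\lfloor4^{-1/\alpha}\kappa\rfloor,\qquad L=\min\big(T,\lfloor(\Lambda-1)^{\alpha/(1+\alpha)}\rfloor\big),\qquad v=\lfloor L^{1/\alpha-1}\rfloor .
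$$

Then $r,v\ge1$ and $L\ge2$. We have $r\ge4^{-1/\alpha}\kappa/2$, $Lv\ge L^{1/\alpha}/2$ and $L\ge\frac14\min(T,\Lambda^{\alpha/(1+\alpha)})$. Consequently

$$
v^\alpha L^{\alpha-1}\le1,\qquad L^2v\le\Lambda-1,\qquad N\le rLv/6400. \tag{6.1}
$$

Write $[k]=\{1,\dots,k\}$. Choose an integer $a$ so large that $(160\Lambda+Tr\Lambda^2)/a\le1/40$.

A state is a triple $(z,u,s)$, with a key $z\in\{0,\dots,\Lambda-1\}$, a channel $u\in[r]$ and a symbol $s\in[a]\cup\{*\}$. The observation is $(u,s)$, except that the symbol $*$ is replaced by an independent uniform element of $[a]$.

The dynamics depend on tables $\sigma_t(z,u)\in[a]$, for $z\ne0$, and $\phi_t(u,j)\in[\Lambda-1]$, for $j\in[v]$. Time is divided into cycles of length $L$. At time $t$, from a state with key $z$, draw $u$ uniformly and proceed as follows.

- *Keyed move.* If $z\ne0$ and $t$ is not the first time of a cycle, go to $(z,u,\sigma_t(z,u))$.
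- *Idle move.* Otherwise go to $(0,u,*)$ with probability $1-1/L$. With probability $1/L$, draw $j$ uniformly from $[v]$ and jump to $(\phi_t(u,j),u,*)$.

The initial law is that of the idle move at time $1$. The transition depends on the state only through its key, so the $\Lambda$ transition laws themselves give (C) with $c=1$. Every draw available to the forecaster is a keyed or an idle move at some time $t$.

*Step 2: the information bound.* Call the tables *admissible* if $z\mapsto\sigma_t(z,u)$ is injective for all $t$ and $u$. Assume this, and start from any law listed in (I).

After an observation $(u,s)$ at time $p-1$, a nonzero key can have positive posterior probability in only two ways. It may be the unique solution of $\sigma_{p-1}(z,u)=s$. Otherwise it is one of the $v$ jump targets $\phi_{p-1}(u,j)$. An idle move gives the same law of the observation whether or not it jumps. Hence the keys of the second kind have total posterior probability at most $1/L$.

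The predictor $\eta_p$ is therefore carried by four sets:

- at most $r$ states $(0,u,*)$;
- at most $r$ states reached from the key of the first kind;
- at most $rv$ states reached from the keys of the second kind, with total mass at most $1/L$;
- at most $rv$ states reached by a new jump, with total mass at most $1/L$.

The same description holds at the starting time. A set of $k$ points with total mass $w$ contributes at most $k^\alpha w^{1-\alpha}$ to the sum in (2.1). By (6.1), that sum is at most $4r^\alpha\le\kappa^\alpha$. Thus (I) holds.

*Step 3: an uninformative experiment.* Let $J=\lfloor T/L\rfloor$, so that $JL\ge T/2$. In the first $J$ cycles choose all table entries independently and uniformly. Fix admissible tables for later times. The tables then fail to be admissible with probability at most $Tr\Lambda^2/a$. We may assume that the forecaster respects its budget for all tables.

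Fix one of the first $J$ cycles. Its tables and data can be generated as follows. Draw independent uniform observations $Y_t=(u_t,s_t)$, and independent uniform tables $\sigma^0$ and $\phi$. Independently draw a geometric jump time $\tau$ with parameter $1/L$, counted from the start of the cycle, and a uniform index $j_*\in[v]$. If $\tau$ falls within the cycle, put $z_*=\phi_\tau(u_\tau,j_*)$. Obtain $\sigma$ from $\sigma^0$ by overwriting

$$
\sigma_t(z_*,u_t):=s_t\qquad\text{for all }t>\tau\text{ in the cycle}.
$$

The table $\sigma$ is uniform and independent of $\phi$, $\tau$, $j_*$ and the channels. The data have the correct law given the tables.

Call the run of the forecaster with $\sigma$ the *real run*. Call the run with $\sigma^0$ in this cycle, and everything else unchanged, the *null run*. The two agree until an overwritten entry is read. The null run is independent of $(\tau,j_*)$.

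Put $Q=rL^2v/80$, and consider the first $\lfloor Q\rfloor$ draws that the null run makes from the kernels of this cycle. Let $\mathcal Z$ be the set of keys for which one of these draws is a keyed move, at some time $t$, whose channel equals $u_t$. Let $\mathcal T$ be the set of pairs $(t,j)$ for which one of these draws reads $\phi_t(u_t,j)$. Each draw uses fresh randomness, so

$$
\mathsf E|\mathcal Z|\le Q/r,\qquad \mathsf E|\mathcal T|\le Q/(rL).
$$

On the event $(t,j)\notin\mathcal T$, these draws do not depend on the entry $\phi_t(u_t,j)$. Replacing that entry by an independent copy shows that

$$
\mathsf P\{(t,j)\notin\mathcal T,\ \phi_t(u_t,j)\in\mathcal Z\}\le\frac{\mathsf E|\mathcal Z|}{\Lambda-1}.
$$

These draws can read an overwritten entry only if $z_*\in\mathcal Z$. Each value of $(\tau,j_*)$ has probability at most $1/(Lv)$. By independence and (6.1), the probability of such a reading is at most

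$$
\frac{Q}{rL^2v}+\frac{Q}{r(\Lambda-1)}\le\frac1{40}.
$$

Let $\delta$ be the probability that the real run makes more than $Q$ draws from this cycle. The two runs then differ with probability at most $\delta+\frac1{40}$. By Markov's inequality and (6.1), the average of $\delta$ over the $J$ cycles is at most $NT/(JQ)\le\frac1{40}$.

*Step 4: the error.* Let $t$ belong to the fixed cycle and put $\theta=1/(40r\Lambda)$. For given tables, a keyed move at time $t$ can produce at most $r\Lambda$ different observations. Hence

$$
\mathsf P\{\tau<t,\ q_t(Y_t)<\theta\}\le r\Lambda\theta=\tfrac1{40}.
$$

In the null run, $Y_t$ is uniform on $ra$ points and independent of the forecast $\hat q_t^0$. Hence

$$
\mathsf P\{\hat q_t^0(Y_t)>\theta/4\}\le\frac4{\theta ra}=\frac{160\Lambda}a .
$$

Let $\mathcal A$ be the event that the tables are admissible. Collecting these estimates,

$$
\mathsf P\big(\mathcal A\cap\{q_t(Y_t)\ge4\hat q_t(Y_t)\}\big)\ge\mathsf P\{\tau<t\}-\tfrac3{40}-\delta .
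$$

The average of $\mathsf P\{\tau<t\}$ over a cycle is $(1-1/L)^L\ge\frac14$. The left side therefore averages at least $\frac3{20}$ over the first $JL$ times.

Finally,

$$
H_t^2=\tfrac12\sum_y\big(\sqrt{q_t(y)}-\sqrt{\hat q_t(y)}\big)^2\ge\tfrac18\sum_yq_t(y)\,1_{\{q_t(y)\ge4\hat q_t(y)\}} .
$$

It follows that

$$
\mathsf E\Big[1_{\mathcal A}\,\frac1T\sum_{t\le T}H_t^2\Big]\ge\frac12\cdot\frac18\cdot\frac3{20}>\frac1{128}.
$$

Some admissible choice of tables satisfies the conclusion. □

We can now state (1.1) precisely. Consider all models satisfying (I), and (C) with $c=1$ and $i_n\ne0$ everywhere. Let $N^*(T)$ be the infimum of the numbers $N$ for which some simulation-based forecaster, making at most $NT$ draws, achieves $T^{-1}\sum_{n\le T}\mathsf EH_n^2\le1/200$ on all of them.

**Corollary 6.1.** *Let $0<\alpha\le1$, $\kappa\ge4^{1/\alpha}$, $\Lambda\ge1+2^{1+1/\alpha}$ and $T\ge800$. Then, for a constant $C'_\alpha$ depending only on $\alpha$,*

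$$
c_\alpha\,\kappa\min\big(T^{1/\alpha},\Lambda^{1/(1+\alpha)}\big)\le N^*(T)\le C'_\alpha\,\kappa\min\big(T^{1/\alpha},\Lambda^{1/(1+\alpha)}(\log\Lambda)^{1/\alpha}\big).
$$

*Proof.* The lower bound is Theorem 6.1. For the upper bound use Corollary 4.1 with $\varepsilon=1/400$, or Theorem 5.1 with $\varepsilon=1/3600$. The latter requires $T\ge\ell$. If $T<\ell$, then $T=O(\log\Lambda)$ and the former already gives the bound. □

### 6.2. Test functions that cannot be observed

**Proposition 6.1.** *Let $T\ge4$. There exist a finite state space, a likelihood and a function $f$ with values in $\{0,1\}$ with the following property. For any simulation-based algorithm that makes at most $T^2/1000$ draws and outputs estimates $\hat f_n\in[0,1]$, there is a model satisfying* (C) *and* (I), *with $\Lambda=2$, $c=\alpha=1$ and $\kappa=3$, for which*

$$
\frac1T\sum_{n=1}^T\mathsf E\,|\hat f_n-\pi_n(f)|\ge\frac1{10}.
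$$

*Proof.* Let $L=\lfloor T/2\rfloor$ and $a=200L$. The state is $(z,s)$, where $z$ is a fair bit that never changes, and $f=z$. If $z=1$ and $t\le L$, then $s=\sigma_t\in[a]$ with probability $1/L$, independently at each time. In all other cases $s=*$. The observation is $s$, with $*$ replaced by a uniform symbol. There are two transition laws at each time, and every predictor charges at most three states. This gives (C) and, by (2.1), also (I).

Choose the $\sigma_t$ independently and uniformly. Let $\mathcal S$ be the set of times at which $s\ne*$. Then $\mathsf P\{t\in\mathcal S\}\le1/(2L)$ and $0.31\le\mathsf P\{\mathcal S\ne\emptyset\}\le0.38$.

As in Step 3 above, generate uniform data and an independent uniform table $\sigma^0$, and then overwrite $\sigma_t:=Y_t$ for $t\in\mathcal S$. The null run and its estimates $\hat f_n^0$ are independent of $\mathcal S$. Each draw reads a table entry with probability at most $1/L$. The real and null runs thus differ with probability at most $T^2/(2000L^2)<0.005$.

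For $n>L$, the posterior odds of $z=1$ are

$$
\prod_{t\le L}\Big(1-\frac1L+\frac aL\,1_{\{Y_t=\sigma_t\}}\Big).
$$

If $\mathcal S\ne\emptyset$, they are at least $a/(4L)=50$, so $\pi_n(f)\ge0.97$. If $\mathcal S=\emptyset$, they are at most $1/e$, so $\pi_n(f)\le0.27$, unless an accidental match $Y_t=\sigma_t^0$ occurs. Such a match has probability at most $L/a=0.005$.

By the independence of $\hat f_n^0$ and $\mathcal S$, the expected error at time $n$ is at least $0.31\cdot0.7-0.01>0.2$. At least half of the times exceed $L$. Averaging over the table completes the proof. □

### 6.3. Limits of the results

The convergence theorems concern time averages, data generated by the model, and the scheme of Section 3.2. They do not assert time-uniform convergence of a single unmodified particle filter. The lower bounds concern the worst case over a class of time-inhomogeneous models, with access to the dynamics by simulation only. The hard models use a likelihood that is not of additive form. We have not determined whether the logarithm in Corollary 6.1 is necessary, what the best dependence on $\varepsilon$ is, or whether a moment of order $\alpha>1$ allows fewer than $\sqrt\Lambda$ particles.
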